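# Noiseless Matrix Completion below the Counting Bound for Gaussian Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a random rank-$r$ matrix with Gaussian factors can be estimated from exact entries when there are fewer entries than degrees of freedom. Lower bounds for noisy observations do not apply, because an exact real number can carry any amount of information. We show that for these matrices the extra precision is almost useless. Suppose that the aspect ratio and the conditioning are bounded, that $n^a\le r\le(1-\eta)n$, and that the sample size stays a fixed factor below the number of degrees of freedom. Then the best prediction error from exact entries is nearly attained from slightly more noisy entries, at a noise level independent of the dimensions.

For square matrices with $r/n\to\gamma\in(0,1)$ and a limiting spectrum, we deduce the exact limit of the smallest mean squared error at every fixed sampling rate. A bounded number of matrix multiplications attains it to any fixed accuracy. For the standard ensemble with $cr$ entries per row, letting $\gamma\to0$ after $n\to\infty$ gives relative squared error $1$ for $c\le1$, $c(2-c)$ for $1\le c\le2$, and $0$ for $c\ge2$.

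## 1 Introduction

Matrix completion asks for an $m\times n$ matrix of rank $r$, given a random subset of its entries. Keshavan and Oh [1] tested the OptSpace algorithm on products of Gaussian matrices. They found that it recovers the matrix almost as soon as the rigidity test of Singer and Cucuringu [3] permits a unique solution. This leaves little room to improve exact recovery.

In applications such as collaborative filtering, however, a good prediction is useful even when the completion is not unique. This paper determines how far the error can be reduced in that regime. The lower bound holds for all algorithms, including those with unlimited time and exact real arithmetic.

### 1.1 Prior and related work

The sample size needed for exact recovery of incoherent matrices was bounded in [2, 4] and sharpened recently in [5, 6]. A generic matrix needs at least $r(m+n-r)$ entries, the number of its degrees of freedom. We call this the *counting bound*. It does not say how large the error must be with fewer entries. The oracle bound of Candès and Plan [7], used as a benchmark in [1], is proportional to the noise level and so vanishes for exact entries.

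Spectral methods give upper bounds on the error from few entries [2, 8]. Non-rigorous calculations predict that, for square matrices with $1\ll r\ll n$, nontrivial estimation starts at $r$ entries per row and becomes perfect at $2r$ [9, 10]. The calculation of [9] is not exact when $r$ is proportional to $n$ [11].

The closest rigorous result is that of Xu, Maillard, Zdeborová and Krzakala [12]. They compute the optimal error for rotationally invariant matrices of proportional rank. Their measurements must satisfy a uniform central limit theorem, which excludes entry sampling. Like the compressed sensing result of Reeves and Pfister [13], their model also has a positive noise level. Such an assumption cannot be removed by a general continuity argument: for discrete signals, exact measurements can be far more informative than slightly noisy ones [14].

### 1.2 Contributions and outline

The main contribution is Theorem 3.1, a dimension-free comparison between exact and noisy entries. It holds for Gaussian factors of polynomially growing rank, under assumption (A) below, when the sampling rate is a fixed factor below the counting bound.

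The proof shows that the vector of exact entries has bounded Fisher information per coordinate, after a small change to the law of the factors. It combines the integration by parts of Malliavin calculus [21] with bounds on the negative moments of the matrix used in the test of [3]. Those bounds adapt the "invertibility via distance" method of Rudelson and Vershynin [20].

Theorem 4.1 then gives the optimal noiseless error for square matrices of proportional rank. It requires the corresponding formula with positive noise, which we prove in full using established ideas. The algorithm is orthogonal approximate message passing with a spectral denoiser [15, 16]. The state evolution of such iterations is conjectured for non-Gaussian noise in [17] and studied further in [18]. The noisy lower bound uses the area argument from coding theory [19].

Section 2 defines the model. Section 3 compares exact and noisy entries, and Section 4 computes the optimal error. The longer proofs are in the appendices. We do not treat ranks $r=n^{o(1)}$, and we give an explicit formula only for square matrices.

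## 2 The model definition

Let $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have independent $\mathcal N(0,1)$ entries. Let $\Lambda$ be deterministic and diagonal, and set
$$M=r^{-1/2}\,U\Lambda V^T .$$
Up to scaling, $\Lambda=I$ is the standard test ensemble of [1]. We let $n\to\infty$ and assume, for fixed $\alpha,\kappa\ge1$ and $a,\eta\in(0,1)$, that
$$n\le m\le\alpha n,\qquad n^a\le r\le(1-\eta)n,\qquad 1/\kappa\le\Lambda_{kk}\le1. \tag{A}$$
Each entry of $M$ has variance at most $1$ and fourth moment at most $9$. The constants $c,C$ in the proofs depend only on the parameters in (A), unless a subscript indicates otherwise.

Write $d=r(m+n-r)$ and $\delta=d/(mn)$, so that $r/n\le\delta\le2r/n$.

Each position $e=(i,j)$ belongs to the observed set $E$ independently with probability $p$. We see $E$ and the entries of $Y=M+\sigma Z$ on $E$, where $Z$ is an independent standard Gaussian matrix. The case $\sigma=0$ is *exact* completion. The operator $\mathcal P_E$ sets the entries outside $E$ to zero, $E^\perp$ is the complement of $E$, and $M_E=(M_e)_{e\in E}$.

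The optimal error in predicting an unobserved entry is
$$\mathcal E_n(p,\sigma)=\mathbb E\Big(M_e-\mathbb E\big[M_e\mid E\setminus e,\ Y_{E\setminus e}\big]\Big)^2 .$$
It does not depend on $e$, decreases with $p$, and increases with $\sigma$. With $\mathrm{RMSE}=\|M-\widehat M\|_F/\sqrt{mn}$, exact completion satisfies
$$\inf_{\widehat M}\ \mathbb E\,\mathrm{RMSE}^2=(1-p)\,\mathcal E_n(p,0), \tag{1}$$
where the infimum is over all measurable estimators.

## 3 Exact versus noisy entries

**Theorem 3.1.** *Assume (A). For all $0\le p<p'\le(1-\eta)\delta$ and $0<\sigma\le1$,*
$$\mathcal E_n(p,0)\ \ge\ \mathcal E_n(p',\sigma)-C\sigma\sqrt{\frac{\delta}{p'-p}}-o(1),$$
*where the $o(1)$ term is uniform in $p$, $p'$ and $\sigma$.*

In this range, $\sigma^{2/3}d$ additional entries therefore compensate for noise of level $\sigma$, up to an error $C\sigma^{2/3}+o(1)$.

**Example.** The theorem fails for uniform $\pm1$ factors. Take $m=n$, and take weights $\Lambda_{kk}\in[1/2,1]$ that are linearly independent over $\mathbb Q$. One exact entry then determines all the products $U_{ik}V_{jk}$. Hence $M$ is determined once the sampling graph is connected, and $\mathcal E_n(2\log n/n,0)\to0$.

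Now take $p'=\sigma\delta$. Even given $V$, the noisy entries of a row carry at most $\sigma r\log(1+\sigma^{-2})$ nats about its $r$ signs. Pinsker's inequality gives $\mathcal E_n(p',\sigma)\ge\frac14-2\sigma\log(1+\sigma^{-2})$. For small $\sigma$, this exceeds the bound $C\sqrt\sigma+o(1)$ that the theorem would give.

In the rest of this section, $E$ is sampled at rate $p_0=(1-\eta)\delta$.

### 3.1 The Jacobian of the observed entries

Regard $X=(U,V)$ as a standard Gaussian vector, and put $g_e=\nabla_XM_e$. Let $J$ have rows $g_e^T$ for $e\in E$, and let $K=JJ^T$. For a matrix $\omega$ supported on $E$,
$$\|J^T\omega\|^2=\frac1r\Big(\|\omega V\Lambda\|_F^2+\|\omega^TU\Lambda\|_F^2\Big). \tag{2}$$
The matrix $J$ is linear in $X$, and (2) gives $\|J(X)\|\le\|X\|/\sqrt r$.

**Proposition 3.2.** *Assume (A). For each fixed integer $k\ge1$, with probability $1-o(1)$, the matrix $K$ is invertible and $\operatorname{tr}K^{-k}\le C_knr$.*

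The proof is in Appendix A.

### 3.2 A score function for exact entries

**Proposition 3.3.** *Assume (A). There is a sequence $\beta_n\to0$ such that, with probability $1-o(1)$ over $E$, the following exist:*

- *a law $Q$ for $X$, with density at most $2$ relative to the Gaussian law and within total variation distance $\beta_n$ of it;*
- *functions $S_e(X)$, $e\in E$, such that, for every bounded $f$ with bounded continuous gradient,*
$$\mathbb E_Q\,\partial_ef(M_E)=\mathbb E_Q\,S_ef(M_E),\qquad \sum_{e\in E}\mathbb E_QS_e^2\le Cnr. \tag{3}$$

*Proof.* Fix an integer $k\ge2/a$. Set $T=\operatorname{tr}K^{-k}/(C_knr)$, with $T=\infty$ when $K$ is singular. By Proposition 3.2 and Markov's inequality, with high probability $E$ satisfies $\mathbb P(T>1\mid E)\le\beta_n$, for some $\beta_n\to0$. By a Chernoff bound, it also has at most $Cr$ entries in each row and column. Fix such an $E$.

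Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Then $\psi=\varphi(T)$ is a smooth function of $X$. Give $Q$ the density $\psi^2/\mathbb E\psi^2$. This law has the first property.

Write $J^+=J^TK^{-1}$. On $\{T\le2\}$,
$$\operatorname{tr}K^{-1}+\operatorname{tr}K^{-2}\le Cnr,\qquad \|J^+\|^2\le(Cnr)^{1/k}\le Cr .$$
Differentiating $T$ gives $|dT|\le2kT\,\|J^+\|\,\|dJ\|$. Therefore $\|\nabla\psi\|\le C$.

Next we bound the derivative of $J^+$. Let $J_s=\partial J/\partial X_s$. If $X_s=U_{il}$, the nonzero entries of $J_s$ equal $\Lambda_{ll}/\sqrt r$, in row $(i,j)\in E$ and in the column indexed by $V_{jl}$. The case $X_s=V_{jl}$ is symmetric. The degree bound gives
$$\sum_sJ_sJ_s^T\preceq2I,\qquad \sum_sJ_s^TJ_s\preceq CI. \tag{4}$$
If $\Pi$ is the projection onto $\ker J$, then
$$\partial_sJ^+=\Pi J_s^TK^{-1}-J^+J_sJ^+ .$$
By (4), the squared Frobenius norms of the first terms sum to at most $2\operatorname{tr}K^{-2}$. For the second terms, put $B=J^+(J^+)^T$, so that $\|B\|_F=\|K^{-1}\|_F$. Cauchy–Schwarz and (4) give
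$$\sum_s\|J^+J_sJ^+\|_F^2=\sum_s\langle K^{-1}J_s,\,J_sB\rangle\le C\|K^{-1}\|_F\|B\|_F .$$
Hence $\sum_s\|\partial_sJ^+\|_F^2\le Cnr$ on $\{T\le2\}$.

Let $w_e$ be column $e$ of $J^+$. Since $JJ^+=I$, we have $w_e\cdot\nabla_Xf(M_E)=\partial_ef(M_E)$. For a bounded smooth vector field $v$ with bounded derivative, write $\mathsf d(v)=X\cdot v-\operatorname{div}v$. Gaussian integration by parts gives
$$\mathbb E\,v\cdot\nabla F=\mathbb E\,F\,\mathsf d(v),\qquad \mathbb E\,\mathsf d(v)^2\le\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_F^2 .$$
Taking $v=\psi^2w_e$ proves the identity in (3), with
$$S_e=\frac{\mathsf d(\psi w_e)-w_e\cdot\nabla\psi}{\psi}\qquad\text{on }\{\psi>0\}.$$
Applying the inequality to $v=\psi w_e$ gives
$$\sum_e\mathbb E_QS_e^2\le C\,\mathbb E\Big[\mathbf 1_{T\le2}\Big(\operatorname{tr}K^{-1}+\sum_s\|\partial_sJ^+\|_F^2\Big)\Big]\le Cnr. \qquad\square$$

### 3.3 Proof of Theorem 3.1

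Give the positions independent uniform labels $t_e\in[0,1]$, and let $E_q=\{e:t_e\le q\}$. Condition on the labels, and suppose that $E=E_{p_0}$ satisfies Proposition 3.3. We first work under $Q$.

Put $A=M_{E_p}$ and $A_t=A+\sqrt t\,Z_{E_p}$. For each of the $N$ positions $e\in E_{p'}\setminus E_p$, define a probe $P_e=M_e+Z'_e$, with fresh standard Gaussian noise. Let $P$ be the vector of probes.

**Noise removes little information about the probes.** The probes involve only coordinates of $M_E$ outside $E_p$. By (3), the conditional density of $A_t$ given $P$ therefore has logarithmic gradient $-\mathbb E[(S_e)_{e\in E_p}\mid A_t,P]$. Write $h$ for differential entropy. De Bruijn's identity gives $\frac d{dt}h(A_t\mid P)\le Cnr$ for $t>0$.

Since $h(A_t)$ increases with $t$, we obtain $I(P;A_t)-I(P;A_{\sigma^2})\le C\sigma^2nr$ for $0<t<\sigma^2$. Let $t\downarrow0$ and use the lower semicontinuity of mutual information. Ordering the probes by their labels, the chain rule gives
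$$\sum_eI_e=I(P;A\mid A_{\sigma^2})\le C\sigma^2nr,\qquad I_e=I(P_e;A\mid A_{\sigma^2},P_{<e}). \tag{5}$$

**Information controls the prediction error.** Let
$$m_1=\mathbb E_Q[M_e\mid A,A_{\sigma^2},P_{<e}],\qquad m_2=\mathbb E_Q[M_e\mid A_{\sigma^2},P_{<e}].$$
The difference between their mean squared errors is $\Delta_e^Q=\mathbb E_QF$, where $F=(m_1-m_2)P_e$.

Compare the joint law with the law that makes $P_e$ and $A$ conditionally independent given $(A_{\sigma^2},P_{<e})$, with the same conditional marginals. Under the latter, $F$ has mean zero. Under both laws, $\mathbb EF^2\le C$ by the fourth moment bound. If $q_1,q_2$ are the two densities, Cauchy–Schwarz gives
$$\Delta_e^Q=\int F\,(q_1-q_2)\le C\,\|\sqrt{q_1}-\sqrt{q_2}\|_2\le C\sqrt{I_e}.$$
By (5), $\sum_e\Delta_e^Q\le C\sigma\sqrt{nrN}$.

**Returning to the Gaussian law.** Clipping $M_e$ to $[-L,L]$ changes each optimal mean squared error by at most $C/L$. For the clipped variable, replacing $Q$ by the Gaussian law changes it by at most $4L^2\beta_n$. Take $L=\beta_n^{-1/3}$. The corresponding differences $\Delta_e$ under the Gaussian law then satisfy
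$$\sum_e\Delta_e\le C\sigma\sqrt{nrN}+o(N).$$

Now average over the labels. We always have $\Delta_e\le1$, and $\mathbb E[N\mid E]=|E|(p'-p)/p_0$. The exceptional sets $E$ therefore contribute $o(\mathbb EN)$.

Given $t_e\in(p,p']$, the data $(A_{\sigma^2},P_{<e})$ can be simulated from $\sigma$-noisy entries on $E_{p'}\setminus e$. The data $(A,P_{<e})$ include the exact entries on $E_p\setminus e$. Thus
$$\mathbb E[\Delta_e\mid t_e]\ge\mathcal E_n(p',\sigma)-\mathcal E_n(p,0).$$
Dividing by $\mathbb EN=(p'-p)mn$ and using $nr\le\delta mn$ proves the theorem. $\square$

## 4 The optimal error at proportional rank

In addition to (A), assume that $m=n$, that $r/n\to\gamma\in(0,1)$, and that the empirical law of the weights $\Lambda_{kk}$ converges. From now on $\delta$ denotes the limit $2\gamma-\gamma^2$.

Let $\nu$ be the limiting singular value law of $M/\sqrt n$, symmetrized about zero, and put $v=\int x^2d\nu$. Let $\mathrm{sc}_\tau$ be the semicircle law of variance $\tau$. The free convolution $\mu_\tau=\nu\boxplus\mathrm{sc}_\tau$ has a density $\rho_\tau$. Its free Fisher information is
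$$\Phi(\tau)=\frac{4\pi^2}{3}\int\rho_\tau(y)^3\,dy .$$

**Theorem 4.1.** *Under these assumptions, fix $p\in(0,1)$ and let the entries be exact. If $p<\delta$, let $\tau_*$ be the unique positive solution of*
$$\tau\,\Phi(\tau)=1-p .$$
*If $p\ge\delta$, let $\tau_*=0$. Then*
$$\lim_{n\to\infty}\ \inf_{\widehat M}\ \mathbb E\,\mathrm{RMSE}^2=p\,\tau_* .$$
*Given $\nu$ and $p$, Algorithm 1 attains this value to any fixed accuracy, with a number of matrix multiplications independent of $n$.*

**Corollary 4.2.** *Let $\Lambda=I$ and $p=c\gamma$, with $c>0$ fixed. Then*
$$\lim_{\gamma\to0}\ \lim_{n\to\infty}\ \inf_{\widehat M}\ \mathbb E\,\mathrm{RMSE}^2=\begin{cases}1,&c\le1,\\ c(2-c),&1\le c\le2,\\ 0,&c\ge2.\end{cases}$$

The corollary is proved in Appendix D. In this limit, no algorithm improves on the zero matrix until the sample reaches half of the counting bound. At three quarters of the counting bound, the relative squared error is still $3/4$.

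### 4.1 Facts from free probability

We use the following known results. Put $D(\tau)=1/\Phi(\tau)-\tau$ and $\mathcal L(\mu)=\iint\log|x-y|\,d\mu(x)\,d\mu(y)$.

**(F1)** The symmetrized singular value law of $(M+\sqrt\tau Z)/\sqrt n$ converges to $\mu_\tau$. This law has compact support and a bounded continuous density [22, 24].

**(F2)** The odd function $\xi_\tau(y)=2\,\mathrm{p.v.}\!\int(y-x)^{-1}d\mu_\tau(x)$ satisfies, for every polynomial $f$,
$$\int\xi_\tau f\,d\mu_\tau=\iint\frac{f(x)-f(y)}{x-y}\,d\mu_\tau(x)\,d\mu_\tau(y),\qquad\int\xi_\tau^2\,d\mu_\tau=\Phi(\tau).$$
By the free Stam inequality, $D$ is nondecreasing [23].

**(F3)** The free de Bruijn identity [23] gives
$$\mathcal L(\mu_\tau)-\mathcal L(\mathrm{sc}_\tau)=\frac12\int_\tau^\infty\Big(\frac1s-\Phi(s)\Big)\,ds .$$

**(F4)** The function $\tau\Phi(\tau)$ is continuous and strictly increasing, and $\tau/(\tau+v)\le\tau\Phi(\tau)<1$ [17, Lemma 1]. In particular, $0<D\le v$.

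**(F5)** As $\tau\downarrow0$, $\tau\Phi(\tau)\to\sum_x\nu(\{x\})^2$. Given (F3) and (F4), this is Voiculescu's formula for the free entropy dimension of one variable [23].

The nonzero squared singular values of $M/\sqrt n$ follow, in the limit, a free multiplicative convolution with an atomless Marchenko–Pastur factor. Such a convolution has no positive atoms [25]. The limit in (F5) is therefore $(1-\gamma)^2=1-\delta$, and $\tau_*$ is well defined.

### 4.2 Algorithm

For an odd polynomial $f$, the matrix $f(W)$ is obtained by applying $f$ to the singular values of $W$. The monomial $y^{2j+1}$ gives $W(W^TW)^j$.

> **Algorithm 1: Iterated spectral shrinkage**
>
> **Input:** $E$, $\mathcal P_E(Y)$, the rate $p$, odd polynomials $f_0,\dots,f_{T-1}$
> **Output:** an estimate $\widehat M$
>
> 1. Set $\widehat M_0=0$.
> 2. For $t=0,\dots,T-1$, set $W_t=\widehat M_t+p^{-1}\mathcal P_E(Y-\widehat M_t)$ and $\widehat M_{t+1}=\sqrt n\,f_t(W_t/\sqrt n)$.
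> 3. Return $\widehat M=\mathcal P_E(Y)+\mathcal P_{E^\perp}(\widehat M_T)$.

**Proposition 4.3.** *In the setting of this section, fix $p\in(0,1)$ and $\sigma\ge0$. Define*
$$D_0=v,\qquad\tau_t=\frac{\sigma^2+(1-p)D_t}{p},\qquad D_{t+1}=D(\tau_t).$$
*For every $T$, the polynomials can be chosen independently of $n$ so that*
$$\frac{\mathbb E\|\mathcal P_{E^\perp}(\widehat M-M)\|_F^2}{(1-p)n^2}$$
*converges to a limit arbitrarily close to $D_T$.*

The proof is in Appendix B. Since $D$ is nondecreasing and $D\le v$, the sequence $\tau_t$ is nonincreasing. Its limit is either zero or a solution of
$$(\tau-\sigma^2)\,\Phi(\tau)=1-p. \tag{6}$$
For $\sigma>0$, (F4) shows that (6) has a unique solution $\tau(p,\sigma)>\sigma^2$. This solution is continuous and decreasing in $p$.

### 4.3 The matching lower bound

**Proposition 4.4.** *In the setting of this section, $\mathcal E_n(p,\sigma)\to D(\tau(p,\sigma))$ for all fixed $p\in(0,1)$ and $\sigma>0$.*

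The proof is in Appendix C.

*Proof of Theorem 4.1.* For $\sigma=0$, the limit of $\tau_t$ is either $0$ or $\tau_*$. Since $(1-p)D_t=p\tau_t$, Proposition 4.3 gives the upper bound. This settles the case $p\ge\delta$.

Let $p<p'<\delta$, and let $\tau'$ solve $\tau'\Phi(\tau')=1-p'$. By (6) and (F4), $\tau(p',\sigma)\ge\tau'$. Apply Theorem 3.1 with $\eta$ small enough, and then Proposition 4.4:
$$\liminf_n\mathcal E_n(p,0)\ge D(\tau')-\frac{C\sigma}{\sqrt{p'-p}} .$$
Let $\sigma\downarrow0$, and then $p'\downarrow p$. The right side tends to $D(\tau_*)=p\tau_*/(1-p)$. Equation (1) completes the proof. $\square$

## A Proof of Proposition 3.2

By (2), it suffices to treat $\Lambda=I$. Write $p=p_0$, so that $1-p\ge\eta$ and $pmn\le Cnr$.

In this appendix, a subscript $e$ on $J$, $K$ or $R$ means that $e$ has been removed from $E$, if present. The quantities $\ell_e,h_e,z_e$ defined below are independent of the event $\{e\in E\}$, and their laws do not depend on $e$.

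**Step 1: Regularity.** For suitable constants $\theta,\beta>0$, the following hold with high probability. Properties (c) and (d) also hold with rows and columns exchanged.

(a) The singular values of $U$ and $V$ lie in $[c\sqrt n,C\sqrt n]$.

(b) We have $|E|\le(1-\eta/2)d$, and every row and column has at most $Cr$ observed entries.

(c) For each row $i$, with observed columns $\partial i$, we have $\|V_{\partial i}\|\le C\sqrt r$. Also, $\|y^TV\|\ge\frac12\sqrt r\,\|y\|$ whenever $y$ is supported on at most $\theta r$ elements of $\partial i$.

(d) For each set $S$ of at most $\beta n$ rows, at most $|S|/\sqrt r$ columns have more than $\theta r$ observed entries in $S$.

Property (b) follows from Chernoff bounds. For (a) and (c), recall that the singular values of an $N\times s$ Gaussian matrix, $s\le N$, lie within $\sqrt s+t$ of $\sqrt N$ except with probability $2e^{-t^2/2}$ [28]. In (c), each support fails with probability at most $2e^{-r/32}$. If $\theta$ is small, there are at most $e^{r/64}$ supports per row.

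For (d), let $|S|=s$ and $l=\lfloor s/\sqrt r\rfloor+1$. A given set of $l$ columns has at least $\theta rl$ entries in $S$ with probability at most $(6\beta/\theta)^{\theta rl}$. There are at most $\exp(2l\sqrt r\log m)$ choices of the two sets. The union bound succeeds with $\beta=\theta/20$.

Put $\Gamma=\sum_eg_eg_e^T$, where the sum is over all $mn$ positions. Its nonzero eigenvalues are those of $\omega\mapsto(\omega VV^T+UU^T\omega)/r$. On (a), there are exactly $d$ of them, and they lie in $[cn/r,Cn/r]$.

**Step 2: Small sets of entries can be discarded.** Let $b=\beta\theta$. We claim that, for every $B\subset E$ with $|B|\le bnr$ and every $\omega$ supported on $E$,
$$\|\omega\|^2\le C\big(\|J^T\omega\|^2+\|\omega_{E\setminus B}\|^2\big). \tag{7}$$

Call a row heavy if it has more than $\theta r$ entries of $B$. There are at most $\beta n$ heavy rows. For any other row $i$, property (c) gives
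$$\tfrac12\|\omega_{i,B}\|\le r^{-1/2}\|\omega_iV\|+C\|\omega_{i,E\setminus B}\| .$$
Let $B_1$ be the part of $B$ in heavy rows. Summing squares bounds $\|\omega_{E\setminus B_1}\|^2$ by the right side of (7).

Repeat the argument with $B_1$ and columns, and continue alternately. By (d), each round divides the number of heavy lines by at least $\sqrt r$. None remain after $\lceil2/a\rceil+1$ rounds, which proves (7).

If $K$ is invertible, taking the trace of (7) against $K^{-k-1}$ gives
$$\operatorname{tr}K^{-k-1}\le C\Big(\operatorname{tr}K^{-k}+\sum_{e\in E\setminus B}(K^{-k-1})_{ee}\Big),\qquad k\ge0. \tag{8}$$

**Step 3: A typical row of $J$ is far from the other rows.** Let $h_e$ be the squared distance from $g_e$ to the row space of $J_e$. We show that $\mathbb P(h_e<h_0)\to0$ for a constant $h_0>0$.

Fix $\zeta\in(0,1)$, and put $R=\zeta(\zeta I+J^TJ)^{-1}$ and $\ell_e=g_e^TR_eg_e$. Let $\Pi$ be the projection onto $\ker J$. Since $R_e\succeq R\succeq\Pi$, on (a) and (b) we have
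$$\sum_e\ell_e\ge\operatorname{tr}\Pi\Gamma\ge\frac{cn}{r}(d-|E|)\ge c\,mn .$$
Thus $\mathbb E\ell_e\ge2h_0$, with $h_0$ independent of $\zeta$.

We next show that $\operatorname{Var}\ell_e\to0$. For $f\ne e$, put $x_f=g_e^TR_{ef}g_f$, where $R_{ef}$ omits both entries. Because $\|dR\|\le\zeta^{-1/2}\|dJ\|$, the gradients in $X$ of $\ell_e$ and $x_f$ have norm at most
$$C_\zeta r^{-1/2}(1+\|g_e\|+\|g_f\|)^2 .$$
By the Sherman–Morrison formula, including $f$ changes $\ell_e$ by at most $x_f^2/\zeta$. The Poincaré and Efron–Stein inequalities give
$$\operatorname{Var}\ell_e\le\frac{C_\zeta}{r}+\frac p{\zeta^2}\sum_{f\ne e}\mathbb Ex_f^4=\frac{C_\zeta}{r}+\frac1{\zeta^2}\,\mathbb E\sum_{f\in E\setminus e}x_f^4 .$$

Choose a row or column that contains exactly one of $e$ and $f$. Changing the sign of its factor changes the sign of $x_f$, so $\mathbb E[x_f\mid E]=0$. The Gaussian $L^q$ Poincaré inequality then gives $\mathbb E|x_f|^q\le C_{q,\zeta}r^{-q/2}$. Since $r\ge n^a$, all moments of $\max_f|x_f|$ tend to zero.

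A second use of Sherman–Morrison gives
$$\sum_{f\in E\setminus e}x_f^2\le\max_f\big(1+\|g_f\|^2/\zeta\big)^2\,\|J_eR_eg_e\|^2 .$$
Here $\|J_eR_eg_e\|^2\le\zeta\|g_e\|^2$, so the right side has bounded moments. Hence $\operatorname{Var}\ell_e\to0$.

For $e\in E$, the Schur complement formula gives $((\zeta I+K)^{-1})_{ee}=1/(\zeta+\ell_e)$. Therefore
$$\mathbb E\operatorname{tr}(R-\Pi)\le\mathbb E\operatorname{tr}\zeta(\zeta I+K)^{-1}\le Cnr\,(\zeta+o(1)).$$
On (a),
$$\sum_{e\notin E}(\ell_e-h_e)\le\operatorname{tr}(R-\Pi)\Gamma\le\frac{Cn}{r}\operatorname{tr}(R-\Pi),$$
and every term on the left is nonnegative. Thus $\mathbb E[(\ell_e-h_e)\mathbf 1_{(a)}]\le C\zeta+o(1)$. It follows that $\limsup_n\mathbb P(h_e<h_0)\le C\zeta$. Since $\zeta$ was arbitrary, the claim follows.

**Step 4: The case $k=1$.** By Step 3, with high probability the set $B_0=\{e\in E:h_e<h_0\}$ has at most $bnr/2$ elements. If $J^T\omega=0$, then $\omega_e=0$ wherever $h_e>0$, and (7) forces $\omega=0$. So $K$ is invertible. Since $(K^{-1})_{ee}=1/h_e$, inequality (8) with $k=0$ gives $\operatorname{tr}K^{-1}\le Cnr$.

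**Step 5: Induction.** Assume the result for exponents up to $k$, and let the constants depend on $k$. Put
$$z_e=\sum_{j=1}^kg_e^TJ_e^TK_e^{-j-1}J_eg_e ,$$
with $z_e=\infty$ if $K_e$ is singular. With high probability,
$$\sum_{e\notin E}z_e\le\|\Gamma\|\sum_{j=1}^k\operatorname{tr}K^{-j}\le Cmn. \tag{9}$$
In particular, $z_e$ is bounded in probability.

For $e\in E$, block inversion gives
$$K^{-1}=H+\frac{ww^T}{h_e},\qquad H=K_e^{-1}\oplus0,\qquad w=(-K_e^{-1}J_eg_e,\ 1). \tag{10}$$
Consequently,
$$(K^{-k-1})_{ee}=h_e^{-2}\,w^T(H+ww^T/h_e)^{k-1}w .$$
We have $w^TH^jw\le1+z_e$ for $0\le j<k$. So this diagonal entry is at most a constant $C_L$ whenever $h_e\ge h_0$ and $z_e\le L$.

Let $F(E)=(\operatorname{tr}K^{-k-1}/(nr))^{1/(k+1)}$. By (8), there is a constant $x_L$ with the following property. Outside an event of probability $o(1)$, if $F(E)>x_L$, then at least $bnr/2$ entries of $E$ have $z_e>L$. For $x\ge x_L$, taking expectations gives
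$$\mathbb P(F(E)>x)\le C\,\mathbb P\big(z_e>L,\ F(E\cup e)>x\big)+o(1).$$

By (10) and the triangle inequality for Schatten norms,
$$F(E\cup e)\le F(E\setminus e)+\frac{1+z_e}{h_e\,(nr)^{1/(k+1)}} .$$
The last term tends to zero in probability. For any $x'<x$, (9) gives
$$(1-p)\,\mathbb P\big(z_e>L,\ F(E\setminus e)>x'\big)\le\frac CL\,\mathbb P(F(E)>x')+o(1).$$

Put $\pi(x)=\limsup_n\mathbb P(F(E)>x)$. The constants $C$ above do not depend on $L$. For $L$ large, we therefore have $\pi(x)\le\frac12\pi(x')$ whenever $x>x'\ge x_L$. Subdividing $[x_L,x_L+1]$ into arbitrarily many pieces gives $\pi(x_L+1)=0$. This completes the induction. $\square$

## B Proof of Proposition 4.3

Divide all matrices by $\sqrt n$. Write $\langle A,B\rangle=n^{-1}\mathbb E\operatorname{tr}AB^T$, with norm $\|\cdot\|_2$. We use Wigner's moment method, with a calculus of paths in the spirit of [26].

**Path matrices.** Take three classes of $n$ vertices: rows, columns and hidden vertices. Put independent $\mathcal N(0,1/n)$ weights on all edges between different classes. Hidden vertex $k$ carries the mark $\sqrt{n/r}\,\Lambda_{kk}$ if $k\le r$, and the mark $0$ otherwise. The row–column pair $(i,j)$ carries the mark $\chi_{ij}=\mathbf 1\{(i,j)\in E\}$.

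The *type* of a path is its sequence of classes. We consider only paths whose endpoints are not hidden. Given a type, let $\phi$ be a polynomial in the marks of the path's hidden vertices and of all row–column pairs among its vertices. Define
$$[\phi]_{ij}=\sum_{\text{paths from }i\text{ to }j}\phi(\text{marks})\prod(\text{edge weights}),$$
where the sum is over self-avoiding paths of that type. An *element* is a finite sum of such components. The matrix $M$ is an element of length two, $Z$ is an element of length one, and the identity has length zero.

For two components $\phi$ and $\psi$, glue the last $k$ edges of the first path, in reverse order, to the first $k$ edges of the second, if the types allow it. The result is a path with a spur of length $k$. Average $\phi\psi$ over all marks that involve one of the $k$ spur vertices off the path, using the limiting mark laws. Call the result $\phi\star_k\psi$, and put $\phi\cdot\psi=\sum_{k\ge0}\phi\star_k\psi$. We write $\otimes$ for the concatenation $\star_0$.

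**Lemma B.1.** *We have $\|[\phi][\psi]-[\phi\cdot\psi]\|_2\to0$. Also, $\langle[\phi],[\psi]\rangle$ tends to $\mathbb E\phi\psi$ for components of equal type, and to zero otherwise.*

*Proof.* Expand the normalized expected trace of a product of path matrices as a sum over closed walks. The marks are bounded and independent of the weights. As in Wigner's theorem, the only walks that contribute in the limit traverse every edge of a tree exactly twice. Each such shape contributes the expected product of its coefficients under independent marks. This proves the second statement.

In a contributing shape, two consecutive self-avoiding segments overlap in a spur, possibly empty. They use both traversals of its edges, so no other segment visits its vertices beyond the base. Deleting the spur and averaging its marks gives a bijection with the shapes for the corresponding term $\star_k$.

The limiting trace is therefore unchanged when two consecutive factors are replaced by their product. Expanding the squared norm in the first statement gives terms whose limits cancel. $\square$

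Consider any matrix built from path matrices by finitely many sums, products, transposes and entrywise multiplications by $\chi$. It is a sum over walks with bounded coefficients. Gaussian moments are nonnegative, so its even normalized Schatten moments are bounded by constant multiples of those of plain Gaussian products. These are $O(1)$.

By interpolation, such a matrix that tends to zero in $\|\cdot\|_2$ tends to zero in every finite normalized Schatten norm. Hölder's inequality then lets us apply Lemma B.1 repeatedly. From now on we compute with elements and their limiting inner products.

**Blind and noise-like elements.** Consider elements from rows to columns. The *end mark* of a path is the mark $\chi$ of its two endpoints.

- An element is *blind* if its components have length at least two and do not involve the end mark.
- An element is *noise-like* if each component of length at least two has mean zero in the end mark, given the other marks.

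Blind elements are orthogonal to noise-like elements, and $M$ is blind.

**Lemma B.2.** *Let $x$ be noise-like, with $\|x\|_2^2=\tau>0$. Then $(M,x)$ has the same limiting mixed moments as $(M,\sqrt\tau Z)$. For every odd polynomial $f$, the element $f(M+x)$ is a multiple of $x$ plus a blind element.*

*Proof.* Let $\mathcal B$ consist of the elements of positive length that use no row–column edge and no mark $\chi$. A *word* is a concatenation of letters $x$, $x^T$ and elements of $\mathcal B$, with no two adjacent letters from $\mathcal B$. For a word $w$, we claim that
$$x\cdot w=\begin{cases}x\otimes w+\tau w',&w=x^T\otimes w',\\ x\otimes w,&\text{otherwise,}\end{cases}$$
$$M\cdot w=\begin{cases}(M\cdot b)\otimes w',&w=b\otimes w'\text{ with first letter }b\in\mathcal B,\\ M\otimes w,&\text{otherwise.}\end{cases}$$
The rules for $x^T$ and $M^T$ are symmetric.

For the first rule, take a component of $x$ of length $l$, and glue along $k\ge1$ edges. All marks at the junction are averaged, and only the first letter of $w$ involves the junction.

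If $l\ge2$, the result vanishes unless the end mark of $x$ occurs in that letter. If $l=1$, that letter must begin with a row–column edge. In either case $k=l$, and the letter is $x^T$, through a component of length $l'\ge l$. If $l'>l$, the end mark of that component occurs nowhere else and averages to zero. The terms with $l'=l$ sum to $\tau w'$.

For the second rule, components in $\mathcal B$ have length at least two, so gluing with $M$ stays inside a first letter $b$. If the first letter is $x^T$, a component that can be glued to $M$ has length at least two. Its end mark averages to zero.

These rules express each polynomial in $M$, $x$ and their transposes as a combination of words, and they depend on $x$ only through $\tau$. The limiting trace is the coefficient of the empty word. This proves the first statement. Every word from rows to columns other than the single letter $x$ is blind, which proves the second. $\square$

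**The iteration.** Suppose that $\widehat M_t$ is blind, as it is for $t=0$, and put $\Delta=\widehat M_t-M$. With $\circ$ denoting the entrywise product, $W_t=M+x$, where
$$x=(1-\chi/p)\circ\Delta+(\sigma/p)\,\chi\circ Z .$$
This element is noise-like, and
$$\tau:=\|x\|_2^2=\frac{(1-p)\|\Delta\|_2^2+\sigma^2}{p},\qquad\|(1-\chi)\circ\Delta\|_2^2=(1-p)\|\Delta\|_2^2 .$$

By Lemma B.2, we may compute moments with $x=\sqrt\tau Z$. Let $m_i$ be the moments of $\mu_\tau$. For $f(y)=y^{2j+1}$, Gaussian integration by parts gives $\langle f(W_t),x\rangle=\tau\sum_{i=0}^jm_{2i}m_{2j-2i}$. By (F2), for every odd polynomial $f$,
$$\langle f(W_t),x\rangle=\tau\int f\xi_\tau\,d\mu_\tau .$$

Choose $f_t$ orthogonal to $\xi_\tau$. By Lemma B.2, $\widehat M_{t+1}$ is again blind. Moreover,
$$\|\widehat M_{t+1}-M\|_2^2=\|f_t(W_t)-W_t+x\|_2^2=\int(f_t(y)-y)^2\,d\mu_\tau-\tau .$$
Since $\int y\,\xi_\tau\,d\mu_\tau=1$, the squared distance from $y$ to the orthogonal complement of $\xi_\tau$ is $1/\Phi(\tau)$. Odd polynomials orthogonal to $\xi_\tau$ are dense in the odd part of that complement. The new error can therefore be made arbitrarily close to $D(\tau)>0$. Continuity of $D$ and induction on $t$ finish the proof. $\square$

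## C Proof of Proposition 4.4

Write $D_*(p)=D(\tau(p,\sigma))$. Proposition 4.3 gives $\limsup_n\mathcal E_n(p,\sigma)\le D_*(p)$.

Let $I_n(p)=n^{-2}I(M;Y_E\mid E)$. Differentiate this polynomial in $p$, and use the Gaussian maximum entropy bound together with Jensen's inequality:
$$I_n'(p)=I(M;Y_e\mid Y_{E\setminus e},E)\le\tfrac12\log\big(1+\mathcal E_n(p,\sigma)/\sigma^2\big). \tag{11}$$
We will show that
$$\liminf_nI_n(1)\ \ge\ \mathcal L(\mu_{\sigma^2})-\mathcal L(\mathrm{sc}_{\sigma^2})\ =\ \tfrac12\int_0^1\log\big(1+D_*(p)/\sigma^2\big)\,dp. \tag{12}$$
The right sides of (11) are uniformly bounded. Together with the upper bound on $\mathcal E_n$, (12) forces them to converge in $L^1(dp)$ to $\frac12\log(1+D_*/\sigma^2)$. They are monotone and the limit is continuous, so they converge at every $p\in(0,1)$. It remains to prove (12).

**The equality.** Put $u(p)=\tau(p,\sigma)/\sigma^2-1$. By (6),
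$$1+\frac{D_*(p)}{\sigma^2}=\frac p{1-p}\,u(p).$$
The function $\log\frac p{1-p}$ integrates to zero. Also,
$$\log u=\int_0^\infty\Big(\mathbf 1_{s<u}-\frac1{1+s}\Big)\frac{ds}s .$$
With $\tau=\sigma^2(1+s)$, the set $\{p:u(p)>s\}$ has measure $1-(\tau-\sigma^2)\Phi(\tau)$. Fubini's theorem applies because $\log u$ is integrable, and it gives
$$\int_0^1\log u(p)\,dp=\int_{\sigma^2}^\infty\Big(\frac1\tau-\Phi(\tau)\Big)d\tau .$$
Now apply (F3).

**The inequality.** We compare entropies through a coupling, as in [27]. Divide all matrices by $\sqrt n$. Then $n^2I_n(1)=h(Y)-h(\sigma Z)$.

Suppose that the law of a matrix $A$ is invariant under left and right orthogonal multiplication, and that its ordered singular values $s$ have a density. The Jacobian of the singular value decomposition gives
$$h(A)=c_n+h(s)+\mathbb E\sum_{i<j}\log|s_i^2-s_j^2|, \tag{13}$$
where $c_n$ depends only on $n$.

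For $A=\sigma Z$, the second moment bound gives $h(s)\le O(n)$. Truncating the logarithm from below and using the quarter-circle law gives
$$h(\sigma Z)\le c_n+n^2\mathcal L(\mathrm{sc}_{\sigma^2})+o(n^2).$$

By invariance, we can write $Y$ with independent Haar singular vectors. Let $A$ have the same singular vectors, and let its singular values be the ordered absolute values of $n$ independent samples from $\mu_{\sigma^2}$. By (F1), $\mathbb E\|A-Y\|_F^2=o(n)$ and $|h(s)|=O(n\log n)$. Thus (13) gives
$$h(A)=c_n+n^2\mathcal L(\mu_{\sigma^2})+o(n^2).$$

Let $q$ be the density of $Y$. The function $\log q+\frac n{2\sigma^2}\|\cdot\|_F^2$ is convex. Also, $\nabla\log q(Y)=-\frac n\sigma\mathbb E[Z\mid Y]$ has mean squared norm at most $n^3/\sigma^2$. Therefore
$$h(A)\le-\mathbb E\log q(A)\le h(Y)+\frac{n^{3/2}}\sigma\big(\mathbb E\|A-Y\|_F^2\big)^{1/2}+\frac n{2\sigma^2}\,\mathbb E\|A-Y\|_F^2 .$$
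The last two terms are $o(n^2)$, which proves (12). $\square$

## D Proof of Corollary 4.2

If $c\ge2$, then $p\ge\delta$ and the error is zero. For $c<2$, write $\tau=1/(\gamma\theta^2)$. We show that, for fixed $\theta\ne1$,
$$\frac{1-\tau\Phi(\tau)}{\gamma}\ \longrightarrow\ k(\theta)=\begin{cases}\theta^2,&\theta\le1,\\2-\theta^{-2},&\theta\ge1.\end{cases} \tag{14}$$
By monotonicity, the value of $\theta$ that corresponds to $\tau_*$ then tends to $k^{-1}(c)$. The corollary follows because $p\tau_*=c/\theta^2$.

Rescale so that $\tau=1$, and write $\mu=\nu\boxplus\mathrm{sc}_1$. Now $\nu=(1-\gamma)\delta_0+\gamma\nu_1$, where $\delta_0$ is the point mass at zero and $\nu_1$ is symmetric and supported within $o(1)$ of $\pm\theta$.

Let $G_\nu$ and $G_\mu$ be the Cauchy transforms. We use two facts from [22]. First, $G_\mu(w+G_\nu(w))=G_\nu(w)$ wherever $\int|w-x|^{-2}d\nu<1$. Second, each $y$ at which $\mu$ has positive density can be written as $y=w+G_\nu(w)$, with
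$$\int\frac{d\nu(x)}{|w-x|^2}=1,\qquad\xi(y)=2\operatorname{Re}G_\nu(w).$$
Put $f(y)=\int x\,|w-x|^{-2}d\nu(x)$. Then $y=2\operatorname{Re}w-f(y)$ and $\xi(y)=y-f(y)$. By (F2),
$$1-\Phi=\gamma\theta^2-\int f^2\,d\mu .$$

If $w$ is at distance at least $\gamma^{1/8}$ from the support of $\nu_1$, then $f(y)=O(\gamma^{3/4})$, $|w|=1+o(1)$ and $|y|\le2+o(1)$. These points contribute $o(\gamma)$ to $\int f^2d\mu$.

Otherwise $w=\pm\theta+o(1)$. The part of $\nu$ near $\pm\theta$ then contributes $1-\theta^{-2}+o(1)$ to $\int|w-x|^{-2}d\nu$. This is impossible if $\theta<1$, which proves (14) in that case. If $\theta>1$, such points satisfy
$$f(y)=\pm(\theta-1/\theta)+o(1),\qquad y=\pm(\theta+1/\theta)+o(1).$$

To find their mass, take a small fixed circle about $\theta$ that lies outside the unit disc. Its image under $w\mapsto w+G_\nu(w)$ is close to its image under $w\mapsto w+1/w$. So it winds once around the positive cluster and not around the rest of the support. The mass of that cluster is
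$$\frac1{2\pi i}\oint G_\nu(w)\big(1+G_\nu'(w)\big)\,dw=\frac\gamma2 .$$
The negative cluster has the same mass. Hence $\int f^2d\mu=\gamma(\theta-1/\theta)^2+o(\gamma)$, which proves (14). $\square$
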